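# Merging usual and weighted Besov balls in Gaussian white noise: an arithmetic rate and a characterization of maxisets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of $f$ from $dY_t=(f/v)(t)\,dt+n^{-1/2}dW_t$ under $\mathbb L^p$ risk, with $1\le p<\infty$ and $v$ known. Two families of Besov balls go with this model: the usual ones, and the weighted ones built from the primitive of $1/v^2$. We ask whether one procedure can be optimal on both.

Let $v$ be a small relative perturbation of a multiple of $t^{-\sigma/2}$, with $0\le\sigma<2/\max(p,2)$. Let the balls have smoothness $s>1/p$ and integrability $\pi\ge p$, so that each alone has rate $n^{-s/(2s+1)}$. We find the exact order of the minimax risk over their union, in the worst case over the perturbation. It can be larger by a power of $n$, and it depends on the arithmetic of $\sigma$. For $p=2$ and $\sigma>0$, there is a loss for large $s$ if and only if $\sigma$ is rational.

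We then show that maxisets, regarded as sets, cannot detect this loss. For every $v$ and every rate $r_n$ satisfying a doubling condition, a set is the maxiset of some procedure if and only if it is a countable union of classes that are compact in $\mathbb L^p$, are bounded in $\mathbb L^2(dt/v^2)$, and have minimax risk $O(r_n)$.

**Keywords:** minimax, maxiset, adaptation, weighted Besov balls, modulus of continuity, Newton polygon.

**AMS Subject Classification:** 62G05, 62G20, 62C20.

## 1 Introduction

Suppose that we observe the process
$$dY_t=\frac{f(t)}{v(t)}\,dt+\frac1{\sqrt n}\,dW_t,\qquad t\in[0,1],\quad Y_0=0.\tag{1}$$
Here $W$ is a Brownian motion, $v>0$ is known, and $1/v\in\mathbb L^2([0,1])$. An estimator $\hat f$ is judged by its risk $(\mathbb E_f\|\hat f-f\|_p^p)^{1/p}$, with $1\le p<\infty$. The model is the white noise counterpart of regression with an uneven design or an uneven variance.

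Chesneau (2005) studied two scales of smoothness for (1): the usual Besov balls $B_{s,\pi,r}(L)$, and the weighted balls $B^G_{s,\pi,r}(L)$ of Kerkyacharian and Picard (2004), where $G(t)=\int_0^tv^{-2}$. For $\pi\ge p$ he obtained the rate
$$n^{-\alpha},\qquad \alpha=\alpha(s)=\frac{s}{2s+1},$$
on the first scale under an integrability condition on $v$, and on the second under a Muckenhoupt condition. He also found the maxiset of warped hard thresholding, that is, the set of all functions at which this rule attains a prescribed rate. Antoniadis, Pensky and Sapatinas (2014) later gave $\mathbb L^2$ rates over usual balls for designs with zeros.

Maxisets were introduced by Cohen, DeVore, Kerkyacharian and Picard (2001) and Kerkyacharian and Picard (2000). They have since been computed for many particular rules; see Bertin and Rivoirard (2009) and Autin, Le Pennec, Loubes and Rivoirard (2010).

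Knowing $v$ does not tell the statistician which of the two scales contains $f$, so one would like a single procedure that does as well as both. For constant $v$ and $p=2$, aggregation provides one (Nemirovski, 2000). Goldenshluger (2009) treats $\mathbb L^p$ risks, with a remainder that depends on the candidates when $p>2$. We address the question in two parts.

The first part is minimax. We take $v$ close to a multiple of $t^{-\sigma/2}$, which is Chesneau's running example, and allow a perturbation of smoothness $\gamma\ge0$. Assume $\pi\ge p$, $s>1/p$ and $0\le\sigma<2/\max(p,2)$. Then each ball has rate $n^{-\alpha}$. We prove that the rate over their union, in the worst case over the perturbation, is exactly
$$n^{-\min(\alpha,\beta_1,\beta_2)},\qquad \beta_1=\frac{\gamma+1+1/p}{2\gamma+3},\qquad \beta_2=\frac{k+1/p}{2k+1+\sigma}.\tag{2}$$
Here $1+\sigma=k/m$ in lowest terms, and $\beta_2=\infty$ if $\sigma$ is irrational.

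The exponent $\beta_2$ comes from the identity $(t^{1+\sigma})^m=t^k$, which gives a function that is polynomial in both scales. The main work is to prove that no other obstruction exists. We also find the exact trade-off between the two balls, and attain (2) without knowing $s$. Arithmetic effects on rates are known in boxcar deconvolution (Johnstone and Raimondo, 2004), where they come from small eigenvalues. Here neither ball alone shows any such effect.

The second part concerns maxisets. For every $v$ we determine which sets are the maxiset of some procedure. It follows that countably many maxisets can always be merged at no cost in rate, and that no maxiset is maximal. On closed bounded convex classes, the maxiset and minimax approaches give the same rates. On the union of our two balls they can differ by a power of $n$. To our knowledge, both (2) and this characterization are new. Our procedures establish what is attainable, and we make no claim about their computational cost.

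Section 2 fixes the notation. Section 3 reduces adaptation over convex classes to a modulus of continuity. Section 4 proves (2), and Section 5 characterizes maxisets. Section 6 contains the proofs of two technical lemmas.

## 2 Risks, maxisets and function spaces

### 2.1 Risks and maxisets

Put $H=\mathbb L^2([0,1],dt/v^2)$. The parameter space is $X=H\cap\mathbb L^p$, which contains all bounded functions. For $\varphi\in H$, the variable $Y(\varphi)=\int(\varphi/v)\,dY$ is normal with mean $\langle f,\varphi\rangle_H$ and variance $\|\varphi\|_H^2/n$. With $\Lambda_f=d\mathbb P_f/d\mathbb P_0$, the Girsanov formula and the Cauchy–Schwarz inequality give
$$\mathbb E_0(\Lambda_f\Lambda_g)=e^{n\langle f,g\rangle_H},\qquad \mathbb P_f(E)^2\le e^{n\|f-g\|_H^2}\,\mathbb P_g(E).\tag{3}$$

An estimator is a measurable function of $Y$ with values in $\mathbb L^p$. The minimax risk is
$$R_n(F)=\inf_{\hat f}\sup_{f\in F}\big(\mathbb E_f\|\hat f-f\|_p^p\big)^{1/p}.$$
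It is defined for every real $n>0$, and
$$R_n(g+\lambda F)=\lambda R_{\lambda^2n}(F),\qquad g\in X,\ \lambda>0.\tag{4}$$
The modulus between two classes is
$$\omega(\varepsilon;F,F')=\sup\{\|f-f'\|_p:\ f\in F,\ f'\in F',\ \|f-f'\|_H\le\varepsilon\}.$$

**Definition 2.1.** A *rate* is a positive sequence $r_n\to0$ such that $r_{n'}\le Cr_n$ whenever $1/2\le n'/n\le2$. The *maxiset* of a procedure $(\hat f_n)_{n\ge1}$ at this rate is
$$\Big\{f\in X:\ \sup_n r_n^{-1}\big(\mathbb E_f\|\hat f_n-f\|_p^p\big)^{1/p}<\infty\Big\}.$$
Its *ball of radius $L$* is the set on which this supremum is at most $L$.

The doubling condition implies that $r_n$ is bounded below by a multiple of a negative power of $n$.

### 2.2 Function spaces

For $\tau>0$, $C^\tau$ consists of the functions whose derivative of order $\lceil\tau\rceil-1$ is Hölder of order $\tau-\lceil\tau\rceil+1$. Its norm includes the sup norms of the function and of these derivatives. The $C^0$ norm is the sup norm, with no continuity required.

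Fix an integer $N\ge2$. Assume $G(1)=1$, and let $T$ be the identity or $G$. Set
$$\mu_T(b,f)_\pi=\sup_{|h|\le b}\big\|\,[\Delta_h^N(f\circ T^{-1})]\circ T\,\big\|_\pi .$$
Here $\Delta_h^N$ is the $N$-th difference, and the norm is taken over those $x$ with $T(x)+Nh\in[0,1]$. For $0<s<N$ and $1\le\pi,r\le\infty$, let
$$B^T_{s,\pi,r}(L)=\Big\{f:\ \|f\|_\pi+\big\|b^{-s}\mu_T(b,f)_\pi\big\|_{\mathbb L^r((0,1],\,db/b)}\le L\Big\}.$$
We omit $T$ when it is the identity. These are the balls of Chesneau (2005), with the term $\|f\|_\pi$ added so that they are bounded, as in his wavelet description. They are convex and contain $0$.

We use three classical facts.

- $B_{s,p,\infty}(L)$ is bounded in $C^{s'}$ for $0<s'<s-1/p$ (DeVore and Lorentz, 1993).
- Composition on the right with a map bounded in $C^{1+\gamma}$ is a bounded operator from $C^{s'}$ to $C^{\min(s',1+\gamma)}$.
- On a fixed interval, for $p\ge2$, the Gagliardo–Nirenberg inequality holds:
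$$\|\varphi\|_p\le C\|\varphi\|_2^{\theta}\,\|\varphi\|_{C^\tau}^{1-\theta},\qquad\theta=\frac{\tau+1/p}{\tau+1/2}.\tag{5}$$

### 2.3 The functions $v$

Fix $\sigma\ge0$, $\gamma\ge0$ and $d_0\in(0,1)$. Put $a=1+\sigma$ and $J=[1/2,1]$. Let $\mathcal V$ be the set of functions $v$ such that $G(1)=1$ and
$$v^{-2}(x)=a\,x^\sigma u(x),\qquad \sup_{0<\eta\le1}\|u(\eta\,\cdot)-1\|_{C^\gamma(J)}\le d_0 .$$
The tolerance $d_0$ may be arbitrarily small. Note that $G'\le2a$ and $G(x)\asymp x^a$.

If $a$ is rational, write $a=k/m$ in lowest terms. Otherwise put $k=\infty$. Finally, let $\beta=\min(\beta_1,\beta_2)$, with $\beta_1,\beta_2$ as in (2).

The constants $c,C$ may change from line to line. In Section 4 they may depend on all fixed parameters, including $\sigma$, but not on $n$, $\varepsilon$ or $v\in\mathcal V$.

## 3 Adaptation over convex classes

In this section $v$ is arbitrary.

**Theorem 3.1.** *Let $F_1,\dots,F_I\subset X$ be convex and contain $0$. Let $0<\rho_1\le\dots\le\rho_I$, with at most $M$ of these numbers in any interval $(x,2x]$. Consider the conditions*
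$$R_n(F_i)\le\rho_i\ \text{ for all } i,\qquad \omega\Big(\sqrt{\ln(e\rho_j/\rho_i)/n}\,;F_i,F_j\Big)\le\rho_j\ \text{ for all } i<j.\tag{6}$$

*(i) If (6) holds, one estimator has risk at most $C_pM^{1/p}\rho_i$ on $F_i$ for every $i$. The constant $C_p$ depends only on $p$.*

*(ii) If one estimator has risk at most $\rho_i$ on $F_i$ for every $i$, then (6) holds with $10\rho_j$ on the right of the second inequality.*

For linear functionals, such results are due to Cai and Low (2004, 2005). Juditsky and Nemirovski (2021) use tests between convex sets to aggregate estimators in general norms, up to logarithmic factors. We use tests of that kind, together with the selection rule of Birgé (2006), and calibrate them so that no logarithm is lost. Part (ii) is the argument of Brown and Low (1996).

### 3.1 Proof of Theorem 3.1: upper bound and lower bound

#### 3.1.1 Upper bound

Let $W'$ be an independent Brownian motion. The processes $Y^\pm=Y\pm n^{-1/2}W'$ are independent and follow (1) with $n/2$ in place of $n$. By Jensen's inequality, $W'$ can be averaged out at the end.

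By (4), $R_{n/2}(F_i)\le\sqrt2\rho_i$. Since $\mathbb L^p$ is separable, there is a countably valued estimator $\hat f_i$, based on $Y^+$, with risk at most $2\rho_i$ on $F_i$. Countability ensures that the choices below are measurable.

We now compare each pair $i\ne j$. Write
$$\Delta_{ij}=\|\hat f_i-\hat f_j\|_p,\quad \rho^+=\max(\rho_i,\rho_j),\quad\rho^-=\min(\rho_i,\rho_j),\quad \ell=\ln(e\rho^+/\rho^-),$$
and let $A=12\sqrt{p+1}$. If $\Delta_{ij}\le A\rho^+$, the smaller index wins. Otherwise consider the convex sets
$$\mathcal C_i=\{g\in F_i:\|g-\hat f_i\|_p\le\Delta_{ij}/3\},\qquad \mathcal C_j=\{g\in F_j:\|g-\hat f_j\|_p\le\Delta_{ij}/3\}.$$
If exactly one is nonempty, its index wins. If both are empty, the smaller index wins.

Suppose both are nonempty, and take $g\in \mathcal C_i$, $g'\in \mathcal C_j$. Then $\|g-g'\|_p\ge\Delta_{ij}/3>\rho^+$, so (6) forces $\|g-g'\|_H>\sqrt{\ell/n}$. Multiply $g$ and $g'$ by $\sqrt{\ell/n}/\|g-g'\|_H$ and apply (6) again. This gives
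$$\|g-g'\|_H\ge d:=\frac{\Delta_{ij}}{3\rho^+}\sqrt{\frac\ell n}.$$
Projecting $0$ on the closure of $\mathcal C_i-\mathcal C_j$ in $H$ yields a unit vector $\varphi$ with
$$\inf_{g\in\mathcal C_i}\langle g,\varphi\rangle_H\ge\sup_{g\in\mathcal C_j}\langle g,\varphi\rangle_H+d .$$
The winner is decided by comparing $Y^-(\varphi)$ with the midpoint of this gap. If $f\in \mathcal C_i$, the conditional probability that $j$ wins is at most $e^{-nd^2/16}$.

Let $D_i=\max\{\Delta_{ij}: j\text{ beats }i\}$, with $\max\emptyset=0$. Select the first index $\hat\imath$ that minimizes $D_i$. Then $\Delta_{i\hat\imath}\le D_i$ for every $i$. Indeed, this is the definition if $\hat\imath$ beats $i$, and otherwise $\Delta_{i\hat\imath}\le D_{\hat\imath}\le D_i$.

Let $f\in F_i$, and suppose that $j$ beats $i$. There are three possibilities:

- $\Delta_{ij}\le A\rho_i$;
- $f\notin \mathcal C_i$, so that $\Delta_{ij}\le3\|\hat f_i-f\|_p$;
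- $f\in\mathcal C_i$ and the test has erred.

The last possibility contributes to $\mathbb E_fD_i^p$ at most
$$(\rho^+)^p\sup_{x>A}x^pe^{-\ell x^2/144}\le C_p(\rho^+)^pe^{-(p+1)\ell}\le C_p\,\rho_i^p\,\frac{\rho^-}{\rho^+}.$$
The sum of $\rho^-/\rho^+$ over $j$ is at most $4M$. Since $\|\hat f_{\hat\imath}-f\|_p\le\|\hat f_i-f\|_p+D_i$, part (i) follows.

#### 3.1.2 Lower bound

The first inequality in (6) is immediate. Take $f\in F_i$ and $g\in F_j$ with $n\|f-g\|_H^2\le\ln(e\rho_j/\rho_i)$ and $\Delta=\|f-g\|_p>0$. Put $E=\{\|\hat f-f\|_p\ge\Delta/2\}$ and $x=2\rho_j/\Delta$.

Markov's inequality gives $\mathbb P_f(E)\le2\rho_i/\Delta$ and $\mathbb P_g(E)\ge1-x$. By (3), $(1-x)_+^2\le ex$. Hence $x\ge1/5$, that is, $\Delta\le10\rho_j$. ∎

## 4 Minimax study over the union of usual and weighted Besov balls

Throughout this section we assume
$$1\le p<\infty,\quad p\le\pi\le\infty,\quad 1\le r\le\infty,\quad \frac1p<s<N,\quad 0\le\sigma<\frac2{\max(p,2)}.\tag{7}$$
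We write $B=B_{s,\pi,r}(L)$ and $B^G=B^G_{s,\pi,r}(L)$.

**Theorem 4.1.** *Assume (7). Then*
$$\sup_{v\in\mathcal V}R_n(B\cup B^G)\asymp n^{-\min(\alpha,\beta_1,\beta_2)}.$$
*Moreover, for every sequence $\ell_n\to\infty$ there is a fixed $v\in\mathcal V$ such that*
$$\limsup_{n\to\infty}\ \ell_n\,n^{\beta}\,R_n(B\cup B^G)=\infty.\tag{8}$$

**Theorem 4.2.** *Assume (7). Let $(F_1,F_2)$ be $(B,B^G)$ or $(B^G,B)$, and let $n^{-\alpha}\le\rho_1\le\rho_2\le1$.*

*(i) If $\rho_2\ge(\ln(e\rho_2/\rho_1)/n)^\beta$, then for every $v\in\mathcal V$ some estimator has risk at most $C\rho_i$ on $F_i$, for $i=1,2$.*

*(ii) If for every $v\in\mathcal V$ some estimator has risk at most $\rho_i$ on $F_i$, for $i=1,2$, then $\rho_2\ge c(\ln(e\rho_2/\rho_1)/n)^\beta$.*

*(iii) Let $[s_0,s_1]\subset(1/p,N)$. For every $v\in\mathcal V$, one estimator has risk at most $Cn^{-\min(\alpha(s),\beta)}$ on $B\cup B^G$, simultaneously for all $s\in[s_0,s_1]$, $\pi\ge p$ and $r\ge1$.*

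Thus, when $\beta<\alpha$, insisting on the optimal rate over one ball leaves exactly $(\ln n/n)^\beta$ over the other, in the worst case over $\mathcal V$.

We start from the following version of Theorems 3.1 and 4.1 of Chesneau (2005). We need its constants to be uniform, so a short proof is given in the Appendix.

**Lemma 4.1.** *Under (7), $R_n(B)\asymp R_n(B^G)\asymp n^{-\alpha}$, uniformly in $v\in\mathcal V$. The upper bounds are also uniform in $s,\pi,r$.*

### 4.1 Proof of Theorems 4.1 and 4.2: upper bounds and lower bounds

#### 4.1.1 Upper bounds

We must control $f-g\circ G$ when $f$ and $g$ are smooth. Near $0$, the Taylor terms of $f$ have integer orders, while those of $g\circ G$ have orders in $a\mathbb N$. The next lemma shows that terms of different orders cannot compensate one another over all scales. It is a quantitative Newton polygon argument, proved in the Appendix.

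**Lemma 4.2.** *Let $u_0<\dots<u_K$ be real, and let $c_0,\dots,c_K\ge0$ with $c_0c_K>0$. Suppose that*
$$c_i\eta^{u_i}\le A\max_{l\ne i}c_l\eta^{u_l}\qquad\text{for all }\eta>0\text{ and }0<i<K .$$
*Then $c_i\eta^{u_i}\le C\max(c_0\eta^{u_0},c_K\eta^{u_K})$ for all $i$ and all $\eta>0$. The constant $C$ depends only on $A$ and the exponents.*

**Proposition 4.1.** *Let $s'>0$ be a noninteger, and put $\tau=\min(s',1+\gamma)$ and $\kappa=\min(s',k)$. Let $f,g$ lie in the unit ball of $C^{s'}([0,1])$, let $v\in\mathcal V$, and put $h=f-g\circ G$. If $\|h\|_H\le\varepsilon$ with $0<\varepsilon\le1$, then*
$$\|h\|_p\le C\Big(\varepsilon^{\frac{\tau+1/p}{\tau+1/2}}+\varepsilon^{\frac{\kappa+1/p}{\kappa+a/2}}+\varepsilon\ln\frac e\varepsilon\Big).$$

**Proof of Proposition 4.1.** *Step 1: comparison of the two expansions.* For $0<\eta\le1$, define on $[0,1]$
$$f_\eta(z)=f(\eta z)-f(0),\qquad g_\eta(y)=g(G(\eta)y)-g(0),\qquad G_\eta(z)=\frac{G(\eta z)}{G(\eta)}.$$
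Uniformly in $\eta$ and $v$, we have $G_\eta'(z)\asymp z^\sigma$, and $G_\eta$ is bounded in $C^{1+\gamma}(J)$. Also
$$h(\eta\,\cdot)=h(0)+f_\eta-g_\eta\circ G_\eta,\qquad \int_0^1h(\eta z)^2\,dG_\eta(z)\le C\varepsilon^2\eta^{-a}.\tag{9}$$

Let $p_i,q_i$ be the Taylor coefficients of $f,g$ at $0$. They are bounded. Since $a\ge1$,
$$f_\eta(z)=\sum_{1\le i<s'}p_i\eta^iz^i+O(\eta^{s'}),\qquad g_\eta(y)=\sum_{1\le i<s'}q_iG(\eta)^iy^i+O(\eta^{s'}),\tag{10}$$
where the remainders are measured in $C^{s'}([0,1])$. Set
$$P(\eta)=\sum_{1\le i<s'}|p_i|\eta^i,\qquad Q(\eta)=\sum_{1\le i<s'}|q_i|\eta^{ai}.$$

Take standard deviations under the probability measure $dG_\eta$. This measure is comparable to $z^\sigma dz$, and all norms on a finite dimensional space are equivalent. So the first polynomial in (10) has standard deviation of order $P(\eta)$. Under $dG_\eta$ the variable $G_\eta(z)$ is uniform, so the second polynomial, composed with $G_\eta$, has standard deviation of order $Q(\eta)$. By (9),
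$$P\le C\big(Q+\varepsilon\eta^{-a/2}+\eta^{s'}\big),\qquad Q\le C\big(P+\varepsilon\eta^{-a/2}+\eta^{s'}\big).\tag{11}$$

*Step 2: the arithmetic.* The terms of $P$ and $Q$ with exponent at least $\kappa$ are bounded by $C\eta^\kappa$. The remaining terms have exponents in $(0,\kappa)$. These exponents are pairwise distinct, because $i=ai'$ with positive integers $i,i'$ implies $i\ge k\ge\kappa$.

By (11), each remaining term is therefore at most $C$ times the maximum of the other remaining terms, $\varepsilon\eta^{-a/2}$ and $\eta^\kappa$. This holds for $\eta\le1$. It also holds for $\eta\ge1$, since the coefficients are bounded. Lemma 4.2, with extreme exponents $-a/2$ and $\kappa$, gives
$$P(\eta)+Q(\eta)\le C\big(\varepsilon\eta^{-a/2}+\eta^\kappa\big),\qquad 0<\eta\le1 .$$

Put $\eta_0=\varepsilon^{1/(\kappa+a/2)}$. For $\eta_0\le\eta\le1$ we have $\varepsilon\eta^{-a/2}\le\eta^\kappa$, so $f_\eta$ and $g_\eta$ have $C^{s'}$ norm at most $C\eta^\kappa$. Then (9), at $\eta=\eta_0$, gives $|h(0)|\le C\eta_0^\kappa$. Consequently
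$$\sup_{[0,\eta_0]}|h|\le C\eta_0^\kappa,\qquad \|h(\eta\,\cdot)\|_{C^\tau(J)}\le C\eta^\kappa\quad\text{for }\eta_0\le\eta\le1.\tag{12}$$

*Step 3: summation over scales.* The interval $[0,\eta_0]$ contributes at most $C\eta_0^{\kappa+1/p}$, which is the second term in the statement. The rest of $[0,1]$ is covered by the intervals $\eta J$, with $\eta=2^{-j}\in[\eta_0,1]$. Put $\varepsilon_\eta^2=\int_{\eta J}h^2\,dG$. Then
$$\sum_\eta\varepsilon_\eta^2\le\varepsilon^2,\qquad\|h(\eta\,\cdot)\|_{\mathbb L^2(J)}\le C\varepsilon_\eta\,\eta^{-a/2}.$$

If $p\ge2$, then (5) and (12) give
$$\|h\|_{\mathbb L^p(\eta J)}\le C(\varepsilon_\eta/\varepsilon)^\theta\,\Psi(\eta),\qquad \Psi(\eta)=\eta^{1/p}(\varepsilon\eta^{-a/2})^\theta\eta^{\kappa(1-\theta)}.$$
The function $\Psi$ is a multiple of a power of $\eta$. Its maximum on $[\eta_0,1]$ is therefore $\Psi(1)=\varepsilon^\theta$ or $\Psi(\eta_0)=\eta_0^{\kappa+1/p}$. Since $\theta p\ge2$, summing the $p$-th powers proves the claim.

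If $p<2$, then $\|h\|_{\mathbb L^p(\eta J)}\le C\varepsilon\eta^{1/p-a/2}$. The sum of these bounds is at most $C\varepsilon\ln(e/\varepsilon)$ when $1/p\ge a/2$, and at most $C\eta_0^{\kappa+1/p}$ otherwise. ∎

Put $\mathcal F_s=B_{s,p,\infty}(2^{N+1}L)$ and $\mathcal F^G_s=B^G_{s,p,\infty}(2^{N+1}L)$. These classes decrease as $s$ increases. They contain $B$ and $B^G$ respectively, because $\mu_T(b,f)_\pi$ is nondecreasing in $b$ and in $\pi$, and is constant for $b\ge1/2$.

We claim that there is $\xi>0$ such that, uniformly in $s\in[s_0,s_1]$,
$$\omega(\varepsilon;F,F')\le C\big(\varepsilon^{2\beta}+\varepsilon^{2\alpha(s)+\xi}\big),\qquad F,F'\in\{\mathcal F_s,\mathcal F_s^G\},\quad 0<\varepsilon\le1.\tag{13}$$
Since $\sigma<2/p$, we can choose a noninteger $s'\in(0,s-1/p)$ with
$$\frac{s'+1/p}{2s'+a}>\alpha(s).\tag{14}$$
Because $G'\le2a$, every element of $\mathcal F_s^G$ has the form $g\circ G$ with $g\in B_{s,p,\infty}(CL)$. After division by a constant, Proposition 4.1 therefore applies to all the differences in (13).

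The first exponent in the proposition is $2\beta_1$ if $\tau=1+\gamma$. The second is $2\beta_2$ if $\kappa=k$. In the other cases they exceed $2\alpha(s)$, by (14). The third term is harmless because $2\alpha(s)<1$. Finally, the same $s'$ works on a neighbourhood of $s$, so compactness of $[s_0,s_1]$ makes $C$ and $\xi$ uniform. This proves (13).

**Proof of Theorem 4.2 (i).** Put $\ell=\ln(e\rho_2/\rho_1)$, so that $1\le\ell\le n$. We have $(\ell/n)^\alpha\le\ell\rho_1\le\rho_2$. By (13) and Lemma 4.1, the numbers $C\rho_1,C\rho_2$ satisfy (6). Theorem 3.1 applies. ∎

**Proof of Theorem 4.2 (iii).** Let $\rho(s)=n^{-\min(\alpha(s),\beta)}$. For each interval $(2^{l-1},2^l]$ that meets $\rho([s_0,s_1])$, let $s^{(l)}$ be the smallest $s\in[s_0,s_1]$ with $\rho(s)\le2^l$. Assign the number $\rho(s^{(l)})$ to both $\mathcal F_{s^{(l)}}$ and $\mathcal F^G_{s^{(l)}}$. By nesting, it suffices to treat this finite family, for which $M\le4$.

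Take two members with numbers $\rho_i\le\rho_j=\rho(s)$, where $s$ is the smaller of their smoothness indices. Each is contained in $\mathcal F_s$ or $\mathcal F_s^G$. With $\ell=\ln(e\rho_j/\rho_i)\le\ln(en)$, we have
$$(\ell/n)^\beta\le\ell^\beta\rho_i\le C\rho_j,\qquad(\ell/n)^{\alpha(s)+\xi/2}\le Cn^{-\alpha(s)}\le C\rho_j .$$
By (13) and Lemma 4.1, condition (6) holds once all the numbers are multiplied by one constant. Theorem 3.1 concludes the proof. It also gives the upper bound in Theorem 4.1. ∎

#### 4.1.2 Lower bounds

**Proposition 4.2.** *For every $\varepsilon\in(0,1]$ there is $v\in\mathcal V$ such that $\omega(\varepsilon;B,B^G)\ge c\,\varepsilon^{2\beta}$.*

**Proof of Proposition 4.2.** Fix a nonzero $C^\infty$ function $\psi\ge0$ supported in $(1/2,1)$. We use one of two constructions, according to the value of $\beta$.

*Case $\beta=\beta_1$.* Put $x_0=1/2$, $\nu=1+\gamma$, $a'=1$ and $\psi_\delta(x)=\delta^{1+\gamma}\psi((x-x_0)/\delta)$. Let $\zeta$ be a $C^\infty$ function that vanishes near $0$ and satisfies $\zeta(x)=x$ on $[1/2,3/4]$.

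*Case $\beta=\beta_2$.* Put $x_0=0$, $\nu=k$, $a'=a$, $\psi_\delta(x)=\delta\psi(x/\delta)$ and $\zeta(x)=x^k$.

In both cases $\beta=(\nu+1/p)/(2\nu+a')$. In both cases $\tilde\zeta(y)=\zeta(y^{1/a})$ is $C^\infty$ on $[0,1]$. In the second case this is because $\tilde\zeta(y)=y^m$.

For a set $\mathcal D\subset\{2^{-j}:j\ge3\}$, define
$$\Phi(x)=x+c_0\sum_{\delta\in\mathcal D}\psi_\delta(x),\qquad G=\Phi^a,\qquad v=(G')^{-1/2}.$$
The bumps are supported in the disjoint intervals $(x_0+\delta/2,x_0+\delta)$. For small $c_0$, the map $\Phi$ is an increasing bijection of $[0,1]$ that preserves each of these intervals.

The functions $z\mapsto\Phi(\eta z)/\eta-z$ have $C^{1+\gamma}(J)$ norm at most $Cc_0$, uniformly in $\eta$ and $\mathcal D$. Since $u(x)=(\Phi(x)/x)^\sigma\Phi'(x)$, we can fix $c_0>0$ so that $v\in\mathcal V$ for every $\mathcal D$.

Now $\zeta\circ\Phi=\tilde\zeta\circ G$. Hence there is $\lambda_0>0$, independent of $\mathcal D$, such that $\lambda_0\zeta\in B$ and $\lambda_0\,\zeta\circ\Phi\in B^G$. The difference $\zeta\circ\Phi-\zeta$ is a sum of disjointly supported functions $h_\delta$, $\delta\in\mathcal D$, with $h_\delta(x)\asymp\delta^\nu\psi((x-x_0)/\delta)$. Therefore
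$$\|h_\delta\|_p\asymp\delta^{\nu+1/p},\qquad\|h_\delta\|_H\asymp\delta^{\nu+a'/2}.\tag{15}$$
Take $\mathcal D=\{\delta\}$, with $\delta^{\nu+a'/2}$ of the order of a small multiple of $\varepsilon$. ∎

Theorem 4.2 (ii) follows from this proposition and Theorem 3.1 (ii). The same two results, with $\rho_1=\rho_2$, give $\sup_vR_n(B\cup B^G)\ge cn^{-\beta}$. Together with Lemma 4.1, this is the lower bound in Theorem 4.1.

**Proof of (8).** We build $\mathcal D=\{\delta_1>\delta_2>\cdots\}$ by induction. Let $\Phi_{i-1}$ be the $C^\infty$ map associated with $\delta_1,\dots,\delta_{i-1}$. Choose $\lambda_i\in(0,\lambda_0]$ with $\lambda_i\,\zeta\circ\Phi_{i-1}\in B$. Then take $\delta_i$ so small that $n_i=\lceil\delta_i^{-(2\nu+a')}\rceil$ satisfies $\ell_{n_i}\lambda_i\ge i$.

For the resulting $v$, the functions $\lambda_i\,\zeta\circ\Phi\in B^G$ and $\lambda_i\,\zeta\circ\Phi_{i-1}\in B$ differ by $\lambda_i\sum_{l\ge i}h_{\delta_l}$. By (15), this difference has $H$ norm at most $Cn_i^{-1/2}$ and $\mathbb L^p$ norm at least $c\lambda_in_i^{-\beta}$. Divide both functions by a constant and apply Theorem 3.1 (ii). We obtain $R_{n_i}(B\cup B^G)\ge c\lambda_in_i^{-\beta}$, which proves (8). ∎

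### 4.2 Other results and examples

**Example 4.1.** Let $p=2$ and $0<\sigma<1$. Then $\beta_1=1/2$ plays no role. In the worst case over $\mathcal V$, the union has a slower rate than each ball if and only if
$$1+\sigma=\frac km\ \text{ is rational}\qquad\text{and}\qquad s>\frac{k+1/2}{\sigma}.$$
The functions $v$ that produce this loss are $C^\infty$ on $(0,1]$. The table lists some values of the exponent in Theorem 4.1.

| $p$ | $\sigma$ | $\gamma$ | Exponent on each ball | Exponent on the union |
|---|---|---|---|---|
| 2 | irrational in $(0,1)$ | any | $\alpha$ | $\alpha$ |
| 2 | $1/2$ | any | $\alpha$ | $\min(\alpha,7/15)$ |
| 2 | $2/3$ | any | $\alpha$ | $\min(\alpha,33/70)$ |
| 4 | $0$ | any | $\alpha$ | $\min(\alpha,5/12)$ |
| 4 | irrational in $(0,1/2)$ | $1$ | $\alpha$ | $\min(\alpha,9/20)$ |

**Remark 4.1.** For the exact power, $u\equiv1$, there is no loss under (7). Indeed, $G_\eta(z)=z^a$. By (10), $h(\eta\,\cdot)$ is then a combination of a fixed finite set of powers of $z$, plus a remainder of order $\eta^{s'}$ in both $C^{s'}(J)$ and the sup norm on $[0,1]$. Equivalence of norms and (9) give (12) with $\tau=\kappa=s'$. The rest of the proof yields $R_n(B\cup B^G)\asymp n^{-\alpha}$. So when $\beta<\alpha$, an arbitrarily small relative change in $v$ alters the rate over the union, although it alters the rate over neither ball.

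## 5 Which sets are maxisets

We return to an arbitrary $v$ and fix a rate $r_n$ as in Definition 2.1. Call $A\subset X$ *regular* if it is compact in $\mathbb L^p$, bounded in $H$, and $R_n(A)=O(r_n)$.

**Theorem 5.1.** *Let $1\le p<\infty$. A set $\mathcal M\subset X$ is the maxiset of some procedure at the rate $r_n$ if and only if it is a countable union of regular sets.*

The device of testing a sequence of closed sets in a fixed order comes from the theory of discernible hypotheses; see Dembo and Peres (1994).

### 5.1 Proof of Theorem 5.1: necessity and sufficiency

Both parts use the following fact. A sequence that is bounded in $H$ and converges in $\mathbb L^p$ converges weakly in $H$ to the same limit. To see this, pass to almost everywhere convergent subsequences.

#### 5.1.1 Necessity

Let $A$ be the intersection of the maxiset ball of radius $L$ with $\{\|f\|_H\le L\}$. As $L$ runs over the positive integers, these sets exhaust the maxiset, and $R_n(A)\le Lr_n$. It remains to show that $A$ is compact in $\mathbb L^p$.

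Suppose $f_1,\dots,f_K\in A$ are $4Lr_n$-separated in $\mathbb L^p$ and satisfy $\|f_i-g\|_H\le d$ for some $g$. The events $\{\|\hat f_n-f_i\|_p<2Lr_n\}$ are disjoint, and the $i$-th has $\mathbb P_{f_i}$-probability at least $1/2$. By (3),
$$K\le4e^{nd^2}.\tag{16}$$
Taking $g=0$ and $d=L$, and using $r_n\to0$, we see that $A$ is totally bounded in $\mathbb L^p$.

Now let $f_i\in A$ converge to $f$ in $\mathbb L^p$. Then $f_i\to f$ weakly in $H$, and $\|f\|_H\le L$. Fix $n$. By (3), the $\Lambda_{f_i}$ are bounded in $\mathbb L^2(\mathbb P_0)$, and $\mathbb E_0(\Lambda_{f_i}\Lambda_g)\to\mathbb E_0(\Lambda_f\Lambda_g)$ for every $g\in H$. All these variables lie in the closed span of the $\Lambda_g$, so $\Lambda_{f_i}\to\Lambda_f$ weakly. For every $T>0$ it follows that
$$\mathbb E_f\big(T\wedge\|\hat f_n-f\|_p^p\big)=\lim_i\mathbb E_{f_i}\big(T\wedge\|\hat f_n-f\|_p^p\big)=\lim_i\mathbb E_{f_i}\big(T\wedge\|\hat f_n-f_i\|_p^p\big)\le(Lr_n)^p .$$
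Letting $T\to\infty$ gives $f\in A$.

#### 5.1.2 Sufficiency

The empty set is the maxiset of $\hat f_n\equiv n$. So let $\mathcal M=\bigcup_{j\ge1}A_j$, with each $A_j$ regular and nonempty.

Put $Sf(t)=\int_0^tf/v$. The map $S:H\to C([0,1])$ is injective. It sends weakly convergent sequences to uniformly convergent ones, by equicontinuity. Hence each $S(A_j)$ is compact, and
$$f\notin A_j\ \Longrightarrow\ \operatorname{dist}_\infty(Sf,S(A_j))>0.\tag{17}$$
The event $\Omega_n=\{\|Y-Sf\|_\infty\le n^{-1/4}\}$ has $\mathbb P_f$-probability at least $1-2e^{-\sqrt n/2}$.

Let $D_j=\sup_{f\in A_j}\|f\|_p$, and choose estimators $\hat f^j_n$ with risk at most $C_jr_n$ on $A_j$. Replace $\hat f_n^j$ by $0$ whenever its norm exceeds $2D_j$. This does not increase the loss on $A_j$. Choose integers $0\le K_n\le n$, with $K_n\to\infty$, such that $2D_j\le n$ for all $j\le K_n$.

The procedure has two steps.

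1. Let $\hat\jmath$ be the smallest $j\le K_n$ with $\operatorname{dist}_\infty(Y,S(A_j))\le n^{-1/4}$, and put $\tilde f_n=\hat f_n^{\hat\jmath}$. If there is no such $j$, put $\hat\jmath=K_n+1$ and $\tilde f_n=0$.
2. Let $b$ be the integer power of $2$ in $[\hat\jmath r_n,2\hat\jmath r_n)$. Obtain $\hat f_n$ by adding to $\tilde f_n$ the constant in $[0,b)$ for which
$$\int_0^1\hat f_n\in b\,\mathbb Z\quad(n\text{ even}),\qquad \int_0^1\hat f_n\in b\,(\mathbb Z+\tfrac13)\quad(n\text{ odd}).$$

The second step serves only to exclude the functions outside $\mathcal M$.

Let $f\in\mathcal M$, and let $j$ be the first index with $f\in A_j$. By (17), for large $n$ we have $\hat\jmath=j$ on $\Omega_n$. The loss is always at most $\|f\|_p+Cn$. So the risk is finite for every $n$, and for large $n$ it is at most
$$(C_j+2j)\,r_n+O\big(ne^{-\sqrt n/(2p)}\big)=O(r_n).$$

Now let $f\notin\mathcal M$, and fix $T>0$. By (17), for large $n$ we have $\hat\jmath\ge T$ on $\Omega_n$. Take $n$ large and even. Let $b_0$ be the largest integer power of $2$ not exceeding $T\min(r_n,r_{n+1})$. Then
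$$\int_0^1\hat f_n\in b_0\mathbb Z\ \text{ on }\Omega_n,\qquad\int_0^1\hat f_{n+1}\in b_0(\mathbb Z\pm\tfrac13)\ \text{ on }\Omega_{n+1}.$$
These two sets of real numbers are $b_0/3$ apart, so $\int_0^1 f$ is at distance at least $b_0/6$ from one of them. Hence, for $n'=n$ or $n'=n+1$, the risk of $\hat f_{n'}$ is at least $b_0/12\ge cTr_{n'}$. As $T$ is arbitrary, $f$ is not in the maxiset. ∎

### 5.2 Consequences

**Corollary 5.1.** *(i) At a given rate, every countable union of maxisets is a maxiset, and no maxiset is maximal for inclusion.*

*(ii) A convex set $F$, closed and bounded in $X$, is contained in a maxiset if and only if $R_n(F)=O(r_n)$.*

*(iii) Let $p=2$, let $v$ and $1/v$ be bounded, and let $r_n=n^{-s/(2s+1)}$ with $s>0$. The maxisets are exactly the countable unions of compact subsets of $\mathbb L^2$ whose $\delta$-entropy is $O(\delta^{-1/s})$.*

**Proof of Corollary 5.1.** (i) The first claim is immediate from Theorem 5.1. No ball of $\mathbb L^\infty$ is relatively compact in $\mathbb L^p$. By Baire's theorem, every maxiset therefore omits some bounded function. Adding this function gives a larger maxiset.

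(ii) Suppose that $F$ is nonempty and lies in a maxiset. By Baire's theorem, some regular set contains a nonempty relatively open part of $F$. It then contains $(1-1/l)f_0+F/l$ for some $f_0\in F$ and some integer $l$. By (4), $R_n(F)=O(r_{l^2n})=O(r_n)$. The converse is clear.

(iii) Least squares over a $\delta$-net with $K$ points has squared risk $O(\delta^2+(1+\ln K)/n)$. So the entropy bound implies regularity; this is classical (Birgé, 1983; Yang and Barron, 1999).

Conversely, let $A$ be regular, and apply the argument for (16) with $n\asymp\delta^{-(2s+1)/s}$ and $d\asymp\delta$. The part of $A$ in any ball of radius $2\delta$ is covered by $\exp(C\delta^{-1/s})$ balls of radius $\delta$. Multiplying these bounds over dyadic values of $\delta$ gives the entropy bound. ∎

Part (ii) is related to the generic lower bounds of Fraysse (2013) for Besov spaces. That rates at fixed functions can be misleading was stressed by Brown, Low and Zhao (1997). For the two scales of model (1), the discrepancy can be a power of $n$.

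**Corollary 5.2.** *Assume (7). For every $v\in\mathcal V$, some procedure has risk $O(n^{-\alpha})$ at each fixed $f\in B\cup B^G$. If $\beta<\alpha$, there is nevertheless a $v\in\mathcal V$ for which no procedure has risk $O(n^{-\beta'})$ uniformly on $B\cup B^G$, for any $\beta'>\beta$.*

**Proof of Corollary 5.2.** By Lemma 4.1, each ball lies in a maxiset at the rate $n^{-\alpha}$, and Corollary 5.1 (i) merges the two. The second claim is (8) with $\ell_n=\ln(en)$. ∎

Maxisets can thus always be merged as sets, but their balls cannot always be merged. When procedures are compared through maxisets, control of the radii is essential.

## 6 Appendix: proofs of technical lemmas

**Proof of Lemma 4.1.** *Upper bounds.* Let $b=n^{-1/(2s+1)}/(2N)$. Put $e(y)=1$ for $y\le1/2$ and $e(y)=-1$ otherwise. Define
$$K_bg(y)=g(y)-\frac{(-1)^N}{b}\int_0^b\Delta^N_{e(y)h}\,g(y)\,dh .$$
The terms in $g(y)$ cancel. So $K_b$ is an integral operator whose kernel satisfies $|K_b(y,z)|\le Cb^{-1}1_{\{|z-y|\le Nb\}}$. For $B$ and $B^G$ respectively, we use
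$$\hat f(x)=\int_0^1K_b(x,z)\,v(z)\,dY_z,\qquad \hat f^G(x)=\int_0^1\frac{K_b(G(x),G(z))}{v(z)}\,dY_z .$$

By Minkowski's inequality, each bias has $\mathbb L^p$ norm at most $\mu_T(b,f)_p\le2^{N+1}Lb^s$, for the corresponding $T$. The variance of $\hat f^G(x)$ is at most $C/(nb)$. The variance of $\hat f(x)$ is at most
$$\frac{C}{nb}\cdot\frac1b\int_{|z-x|\le Nb}v^2(z)\,dz .$$
By (7), $v$ is bounded in $\mathbb L^{\max(p,2)}$, uniformly over $\mathcal V$. By Young's inequality, the last average is then bounded in $\mathbb L^{\max(p/2,1)}$. The errors are Gaussian, so both risks are at most $C(b^s+(nb)^{-1/2})\le Cn^{-\alpha}$.

*Lower bounds.* Let $\psi$ be as in Section 4.1.2. Let $1/\delta$ be an integer of order $n^{1/(2s+1)}$, and consider
$$g(y)=c\,\delta^s\sum_{0\le j<1/\delta}\pm\,\psi(y/\delta-j).$$
We have $|\Delta_h^Ng|\le Cc\,\delta^s\min(1,|h|/\delta)^N$. So $g\in B$ and $g\circ G\in B^G$ when $c$ is small. Since $G'\le2a$, every $\varphi$ satisfies
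$$\|\varphi\|_H^2\le2a\|\varphi\|_2^2,\qquad\|\varphi\circ G\|_H=\|\varphi\|_2,\qquad\|\varphi\circ G\|_p^p\ge\frac{\|\varphi\|_p^p}{2a}.$$
In both hypercubes, neighbouring laws therefore have bounded Kullback divergence. Assouad's lemma (Tsybakov, 2009) gives the lower bound $c\,\delta^s$. ∎

**Proof of Lemma 4.2.** After rescaling $\eta$ and multiplying all the terms by one constant, we may assume $c_0=c_K=1$. Let $d$ be the smallest gap between the exponents, and choose $t>0$ with $e^{td^2}>A$.

Let $i$ maximize $c_ie^{tu_i^2}$, and take $\eta=e^{2tu_i}$. For $l\ne i$,
$$c_l\eta^{u_l}\le c_i\,e^{t(u_i^2-u_l^2+2u_iu_l)}=c_i\eta^{u_i}e^{-t(u_i-u_l)^2}<\frac{c_i\eta^{u_i}}{A}.$$
The hypothesis then forces $i\in\{0,K\}$. Hence every $c_l$ is at most $e^{t\max(u_0^2,u_K^2)}$. Since $\eta^{u_l}\le\max(\eta^{u_0},\eta^{u_K})$ for all $\eta>0$, the lemma follows. ∎
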